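# A SHORT PROOF OF THE SECOND ORDER SUFFICIENT CONDITION FOR NONLINEAR PROGRAMMING WITH $C^{1,1}$ DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second order sufficient condition of Liu and Křížek for finite-dimensional problems with inequality and equality constraints and $C^{1,1}$ data is proved in a few lines, under its original hypotheses. Differentiating the second order difference quotient of the Lagrangian with respect to the direction gives a Lipschitz inequality of a known type. The theorem follows from two instances of this inequality.

*Keywords*: second order conditions, $C^{1,1}$ functions, strict local minimum, difference quotient

*MSC 2020*: 90C30, 90C46

## 1. Introduction

When the data of a minimization problem have only Lipschitz gradients, second order tests need a substitute for the Hessian. Hiriart-Urruty, Strodiot and Nguyen [7] used a set of matrices. Liu [10] used the accumulation points of second order difference quotients along a ray. Liu and Křížek [11, Theorem 3.9] proved that, for $C^{1,1}$ data on the Euclidean space $E_n$, a Kuhn-Tucker point is a strict local minimum if these accumulation points, formed for the Lagrangian, are positive in all nonzero tangent directions.

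This note gives a short, self-contained proof of that theorem. It consists of the inequality (2.2) (see Section 2) and the proof of Theorem 3.3 (see Section 3). The difficulty is that the hypothesis concerns rays, whereas the conclusion concerns a neighbourhood. For $C^1$ data the gap cannot be closed, as the following example of a familiar kind shows (cf. [5]).

**Example 1.1.** Let $\beta$ be a smooth function which vanishes outside $[1,3]$ and has $\beta(2)=1$. On $E_2$ put

$$f(x,y)=x^2+y^2-b(x,y),\qquad b(x,y)=\begin{cases}2x^2\beta(yx^{-3/2})&\text{if }x>0,\\ 0&\text{if }x\leqslant0.\end{cases}$$

As $x\to0^+$, we have $b=O(x^2)$ and $\nabla b=O(x^{1/2})$ uniformly in $y$, so $f$ is $C^1$. Since $b$ vanishes on an initial segment of every ray from the origin, $f(td)=t^2\|d\|^2$ for each fixed $d$ and all small $t>0$. Yet $f(x,2x^{3/2})=4x^3-x^2<0$ for $0<x<1/4$.

The way to close the gap for $C^{1,1}$ data is known: a sequence $\bar x+t_id_i$ with $d_i\to d$ is compared with the sequence $\bar x+t_id$. In [11] this is done by writing the Taylor remainder as an integral, splitting it into three integrals, estimating two and converting the third back into a quotient.

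Several other works are close to this note. Ben-Tal and Zowe [2] treated unconstrained problems for which the quotients converge, and Ginchev and Ivanov [5] added constraints. Jiménez and Novo [9] used a second order Hadamard derivative, and identified it with the radial one when the latter exists and the gradient satisfies (2.1) below; see the account in [12, Remark 2.1]. In [12] the two sequences are compared by the mean value theorem, separately for each objective and constraint. These sufficient conditions assume that the quotients converge, which the theorem of [11] does not (see Example 2.1).

Convergence is not assumed in the work on vector problems [3, 4, 6] or on $\ell$-stable functions [1, 13] (see also [8, Section 6], which uses Diewert's mean value theorem). In particular, Ginchev, Guerraggio and Rocca [4] pass from Hadamard to Dini derivatives using the Lipschitz dependence of the quotient on the direction, and (2.2) is a version of their estimate.

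The proof below uses no integral remainder, no auxiliary generalized derivative, no nonsmooth mean value theorem and no expansion of the individual constraints. It needs no separate boundedness estimate either, since (2.2) supplies that too. The gain over the later literature is thus a removal of steps, not a new method. I do not claim that the proof is shorter than everything that could be obtained by specializing and pruning those more general works.

## 2. The second order difference quotient of a $C^{1,1}$ function

Let $S\subset E_n$ be open and $\bar x\in S$. Let $\varphi\in C^{1,1}(S)$, which means that $\varphi$ is differentiable on $S$ with a locally Lipschitz gradient. For $t>0$ and $\bar x+td\in S$ put

$$q_t(d)=2t^{-2}\bigl(\varphi(\bar x+td)-\varphi(\bar x)-t\nabla\varphi(\bar x)d\bigr).$$

Following [10, 11], let $\partial_*^2\varphi(\bar x)(d,d)$ be the set of real numbers which are limits of $q_{t_i}(d)$ along some sequence $t_i\to0^+$.

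Choose $r>0$ and $C>0$ so that the closed ball of radius $r$ about $\bar x$ lies in $S$ and

$$\|\nabla\varphi(x)-\nabla\varphi(\bar x)\|\leqslant C\|x-\bar x\|\qquad\text{for }\|x-\bar x\|\leqslant r.\tag{2.1}$$

Fix $t\in(0,r]$ and regard $q_t$ as a function of $d$. On the closed unit ball,

$$\|\nabla q_t(d)\|=2t^{-1}\|\nabla\varphi(\bar x+td)-\nabla\varphi(\bar x)\|\leqslant2C.$$

The ball is convex, so the mean value theorem gives

$$q_t(u)\leqslant q_t(v)+2C\|u-v\|\qquad\text{for }\|u\|\leqslant 1,\ \|v\|\leqslant1,\ 0<t\leqslant r.\tag{2.2}$$

This is the only estimate we need.

**Example 2.1.** On $E_1$ let $\varphi(x)=x^2(2+\sin\log|x|)$, $\varphi(0)=0$, and take $\bar x=0$. The first derivative is continuous and the second is bounded on $E_1\setminus\{0\}$, so $\varphi\in C^{1,1}(E_1)$. For $d\neq0$ we get

$$q_t(d)=2d^2(2+\sin\log|td|),\qquad \partial_*^2\varphi(0)(d,d)=[2d^2,6d^2].$$

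Thus the sufficient condition below can hold although the quotients have no limit.

## 3. The second order conditions for problems with $C^{1,1}$ data

We begin with the statement for problems without constraints.

**Theorem 3.1** ([10, 11]). *Let $f\in C^{1,1}(S)$, $\bar x\in S$ and $\nabla f(\bar x)=0$. If $\bar x$ is a local minimum of $f$, then $\partial_*^2f(\bar x)(d,d)\subset[0,\infty)$ for every $d$. If $\partial_*^2f(\bar x)(d,d)\subset(0,\infty)$ for every $d\ne0$, then $\bar x$ is a strict local minimum of $f$.*

P r o o f. Take $\ell=m=0$ in Theorems 3.2 and 3.3 below. $\square$

Now consider the problem

$$\text{minimize } f \text{ over } R=\{x\in S\mid g_j(x)\leqslant0,\ j=1,\dots,\ell;\ \ h_k(x)=0,\ k=1,\dots,m\},\tag{3.1}$$

where $f,g_j,h_k\in C^{1,1}(S)$. All assertions are local, so $S$ may be any open neighbourhood of the point $\bar x\in R$ under study. A pair $(\lambda,\mu)\in E_\ell\times E_m$ is a *Kuhn-Tucker multiplier* at $\bar x$ if, with the Lagrangian

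$$\mathcal L=f+\sum_{j=1}^{\ell}\lambda_jg_j+\sum_{k=1}^m\mu_kh_k,$$

we have $\nabla\mathcal L(\bar x)=0$, and $\lambda_j\geqslant0$, $\lambda_jg_j(\bar x)=0$ for all $j$. For such a pair,

$$\nabla\mathcal L(\bar x)=0,\qquad \mathcal L(\bar x)=f(\bar x),\qquad \mathcal L\leqslant f\ \text{ on }R.\tag{3.2}$$

From now on $q_t$, $r$ and $C$ refer to $\varphi=\mathcal L$.

For completeness we include the necessary condition, with the argument of [11] put in direct form. It is not used in the proof of the main theorem. Let

$$G(\lambda)=\{x\in R\mid g_j(x)=0\text{ whenever }\lambda_j>0\}.$$

**Theorem 3.2** ([11, Theorem 3.7]). *Let $(\lambda,\mu)$ be a Kuhn-Tucker multiplier at a local minimum $\bar x$ of (3.1). If $\bar x+td\in G(\lambda)$ for all small $t>0$, then $\partial_*^2\mathcal L(\bar x)(d,d)\subset[0,\infty)$.*

P r o o f. Since $\mathcal L=f$ on $G(\lambda)$, (3.2) gives $q_t(d)=2t^{-2}(f(\bar x+td)-f(\bar x))\geqslant0$ for all small $t>0$. $\square$

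The tangent cone $T(\bar x)$ consists of the vectors $d$ for which there are $t_i\to0^+$ and $d_i\to d$ with $\bar x+t_id_i\in R$. We come to the main theorem.

**Theorem 3.3** ([11, Theorem 3.9]). *Let the data of (3.1) be $C^{1,1}$ near $\bar x\in R$, and let $(\lambda,\mu)$ be a Kuhn-Tucker multiplier at $\bar x$ such that*

$$\partial_*^2\mathcal L(\bar x)(d,d)\subset(0,\infty)\qquad\text{for all }d\in T(\bar x),\ d\neq0.\tag{3.3}$$

*Then $\bar x$ is a strict local minimum of (3.1).*

P r o o f. Otherwise there are $t_i\in(0,r]$ with $t_i\to0$ and unit vectors $d_i$ such that $\bar x+t_id_i\in R$ and $f(\bar x+t_id_i)\leqslant f(\bar x)$. By (3.2), $q_{t_i}(d_i)\leqslant0$. After passing to a subsequence, $d_i$ converges to a unit vector $d$, and $d\in T(\bar x)$.

Apply (2.2) with $(u,v)=(0,d)$, noting that $q_{t_i}(0)=0$, and with $(u,v)=(d,d_i)$. This gives

$$-2C\leqslant q_{t_i}(d)\leqslant2C\|d-d_i\|\to0.$$

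Hence $\liminf_i q_{t_i}(d)$ lies in $[-2C,0]$. Being the limit of a subsequence, it belongs to $\partial_*^2\mathcal L(\bar x)(d,d)$, contrary to (3.3). $\square$

**Remark 3.4.** The same proof gives two refinements of a kind known from [1, 6, 9].

(a) The only regularity used is that $\mathcal L$ is differentiable near $\bar x$ and satisfies (2.1). The estimate (3.15) of [11], by contrast, compares gradients at two moving points.

(b) Under the hypotheses of Theorem 3.3 there is $c>0$ such that $f(x)\geqslant f(\bar x)+c\|x-\bar x\|^2$ for all $x\in R$ near $\bar x$. If not, $t_i$ and $d_i$ can be chosen as above, but with $f(\bar x+t_id_i)<f(\bar x)+t_i^2/i$. Then $q_{t_i}(d_i)<2/i$, and the upper bound for $q_{t_i}(d)$ becomes $2/i+2C\|d-d_i\|$, which still tends to zero.

For $C^2$ data, Taylor's formula gives $\partial_*^2\mathcal L(\bar x)(d,d)=\{d^T\nabla^2\mathcal L(\bar x)d\}$, so Theorem 3.3 contains the classical test.

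**Corollary 3.5.** *Let the data of (3.1) be $C^2$ near $\bar x\in R$. If some Kuhn-Tucker multiplier at $\bar x$ satisfies $d^T\nabla^2\mathcal L(\bar x)d>0$ for all nonzero $d\in T(\bar x)$, then $\bar x$ is a strict local minimum of (3.1).*
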